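# Data-driven Contracts When the Agent Can Store Output

Claude

*Autonomous unpublished manuscript*

Abstract— **A principal who contracts repeatedly with an agent of unknown efficiency can eliminate his rent if more efficient agents produce noisier outputs, because effort can add variance but cannot remove it. We ask what the data are worth if the agent can secretly store output and release it later. We assume risk neutral players, a principal who commits, unconstrained effort and storage, and quadratic costs that are scaled by the agent's type. The storage cost then matters in the long run only through one constant, obtained by spectral factorization. For finitely many types, we give a necessary and sufficient condition for the first best payoff to remain attainable. For an interval of types, asymptotically efficient contracts earn no more than a fixed contract that ignores the data, however expensive storage is. When the noise is proportional to the type, we determine the optimal long run payoff over all dynamic contracts for every compactly supported prior. It is attained by a contract that uses only the sample mean and a filtered sample variance. We obtain the payoff in closed form under a hazard rate condition, and find the exact fraction of the first best that can be guaranteed without knowing the prior.**

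## I. Introduction

An operator who pays a user for costly effort usually knows neither the effort exerted nor its cost. She does, however, accumulate a record of outputs. Venkitasubramaniam and Gupta [1] showed that this record can be enough. In their model there are finitely many types, and types with cheaper effort have noisier outputs. An efficient agent can copy the mean output of an inefficient one, but he acts before the noise is realized and so cannot copy the smaller variance. A test on the sample mean and variance therefore removes his rent in the long run.

This argument requires that whatever is produced in a period is seen in that period. In demand response, a customer with a battery behind the meter can withhold part of an unusually large load reduction and deliver it on a bad day. In crowdsensing, a participant can queue completed tasks. Such an agent can lower the variance that the operator sees. He also has to keep his reserve from drifting, which takes corrective effort. We ask how much rent the data can still remove, and which statistic of the data should be used.

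Signals correlated with the type can eliminate rent [2]. The closest work to ours is by Maggi and Rodríguez-Clare [3], who consider a static problem in which the agent distorts such a signal at a given cost, and show that the principal may induce distortion in order to reduce rent (see also [4]). Smoothing and hidden storage have been studied as responses to the threat of dismissal [5], under moral hazard [6], and in insurance [7]. Batteries are a standard tool in smart meter privacy [8], [9], where the objective is information leakage and no contract is designed. Other work treats two-stage contracts with non-myopic agents [10] and test-based contracts for linear systems [11]. To our knowledge, the optimal contract has not been determined when the noise reveals a persistent type and the agent can smooth it.

In contrast to [3], our agent manipulates an entire stochastic process, and the cost of doing so must be derived. The principal may demand any correlated or history dependent pattern of deliveries, and the agent may respond with any nonlinear policy. We show that two numbers summarize this interaction: the mean delivery, and the cost that the agent's own optimal smoothing controller would incur if it were run on the delivered sequence. When the noise is proportional to the type, the two numbers reduce to one. What remains is a screening problem with countervailing incentives, of the kind studied in [12], [13].

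Section II gives the model. Section III computes the cost of imitating a less noisy agent. Section IV determines when the first best survives, and Section V finds the optimal contract. Section VI concludes.

## II. Mathematical Formulation

We use the payoffs of [1] and give the agent a reserve. Both players are risk neutral.

**Agent** The agent privately knows his type $\theta$, drawn from a prior on a compact set $\Theta\subset(0,\infty)$ with extreme points $\underline\theta$ and $\bar\theta$. Effort $A_k$ produces $A_k+Q(\theta)N_k$. The agent holds a hidden reserve $R_k$, measured from its preferred level, with $R_k=0$ for $k\le0$.

**Principal** The principal commits to a contract for $K$ periods. The total payment may depend in any way on the deliveries, the acceptance decisions, messages in either direction, and her own lotteries. An agent who never accepts receives zero. The contracts of [1] are a special case.

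**Game Formulation** In each period $k=1,\dots,K$:

1) The agent accepts ($I_k=1$) or rejects ($I_k=0$), and chooses $A_k\in\mathbb R$.
2) If he accepted, he observes $N_k$, which is independent of everything earlier.
3) He chooses $R_k\in\mathbb R$ and delivers
$$X_k=A_k+I_kQ(\theta)N_k-(R_k-R_{k-1}).\tag{1}$$
In a rejected period, $X_k$ must be zero.

We make the following assumptions.

- $N_k=\sigma Z_k$, where $\sigma>0$ and the $Z_k$ are i.i.d. with mean zero, variance one and finite fourth moment. They need not be Gaussian.
- $Q$ is positive, continuous and increasing. We write $s_\theta=\sigma Q(\theta)$.
- The agent's cost in period $k$ is
$$\frac{A_k^2+(q_0R_k+\dots+q_nR_{k-n})^2}{2\theta},$$
where the real polynomial $q(z)=\sum_jq_jz^j$ has no zeros in $|z|\le1$.

The basic example is the holding cost $\gamma R_k^2$, for which $q=\sqrt\gamma$. As in linear-quadratic inventory models [14], effort and reserve are unconstrained. This differs from [1], where effort lies in a compact set, and our upper bounds use it.

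The principal's payoff is total delivery minus payment, and the agent's is payment minus cost. Strategies may be randomized and have finite expected cost. Given a contract and an optimal response for each type, let $t(\theta)$, $U(\theta)\ge0$ and $\Pi(\theta)$ denote the expected payment, the agent's payoff and the principal's payoff, each divided by $K$ and assumed finite. Let $V_K$ be the supremum of $\mathbb E\,\Pi(\theta)$ over contracts and optimal responses. The long run first best payoff is $\mathbb E(\theta)/2$.

## III. Cost of Pretense

We identify a power series $f(z)=\sum_jf_jz^j$ with the causal filter $(fD)_k=\sum_{j=0}^{k-1}f_jD_{k-j}$ on $\mathbb R^K$. Let $\Delta=1-z$. By the Fejér–Riesz theorem [15], a strictly positive cosine polynomial is the squared modulus of a real polynomial of the same degree with no zeros in the closed unit disc. We can therefore write
$$|1-z|^2+|q(z)|^2=(1+P)|F(z)|^2,\qquad |z|=1,\tag{2}$$
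where $F$ is such a polynomial and $F(0)=1$. Put
$$r=1/F,\qquad \alpha=\Delta r-1.$$
Then $\alpha_0=0$. Dividing (2) by $|F|^2$ and averaging over the circle gives
$$P=\sum_j\alpha_j^2+\sum_j(qr)_j^2>0.\tag{3}$$

A disturbance $D$ is absorbed completely by the effort $\alpha D$ and the reserve $rD$, since $\alpha D+D-\Delta rD=0$. This effort uses only past disturbances. Define
$$\mathcal GD=(\alpha D,\;qrD)\in\mathbb R^{2K},$$
and give $\mathbb R^{2K}$ the inner product $\langle y,y'\rangle=y^\top y'/K$, with norm $|y|$. A strategy with $y=(A,qR)$ costs $|y|^2/(2\theta)$ per period. The principal will use the statistics
$$\bar X=\frac1K\sum_kX_k,\qquad \hat u=\frac{|\mathcal G(X-\bar X\mathbf 1)|}{\sqrt P}.\tag{4}$$

For the holding cost $\gamma R_k^2$,
$$P=\frac{\gamma+\sqrt{\gamma^2+4\gamma}}2,\qquad F=1-\phi z,\qquad\phi=\frac1{1+P}.$$
Up to an end term, $\hat u^2$ is then $(1-\phi^2)K^{-1}\sum_kM_k^2$, where $M_k=\phi M_{k-1}+X_k-\bar X$ is an exponentially weighted sum of the centered deliveries.

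Our first lemma limits what any contract can do. Let $\mu=\sum_j(1/q)_j^2$ and $\beta_K=\sqrt{1+\mu/K}$.

**Lemma 1:** For every contract and optimal responses, there are numbers $m(\theta)\ge0$ and $u(\theta)\in\mathbb R$ such that for all $\theta,\theta'\in\Theta$,
$$U(\theta)\ge t(\theta')-\frac{m(\theta')^2+P\,(s_\theta-u(\theta'))^2}{2\theta},\tag{5}$$
with equality when $\theta=\theta'$, and
$$\Pi(\theta)\le\beta_Km(\theta)-t(\theta).\tag{6}$$

*Proof:* Type $\theta$ runs the strategy of type $\theta'$ and absorbs the difference in noise through $\mathcal G$. Deviations that reproduce the observable history of another type are familiar in dynamic contracting, see, e.g., [16]. The details are in the Appendix. □

The second lemma shows that $\hat u$ cannot be lowered more cheaply by any other method. Throughout, $C$ denotes a constant independent of $K$, the type and the strategy.

**Lemma 2:** Consider strategies of type $\theta$ that always accept, and let $J=\mathbb E|y|^2$.

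(a) For $a\in\mathbb R$ and $0\le u\le s_\theta$, the agent can deliver $X_k=a+uZ_k$ with $J\le a^2+P(s_\theta-u)^2$. In that case $\mathbb E|\bar X-a|+\mathbb E|\hat u-u|\le CK^{-1/2}$.

(b) Every strategy satisfies
$$J\ge\mathbb E\big[\bar X^2+P(s_\theta-\hat u)_+^2\big]-C(1+J)K^{-1/2}.$$

*Proof:* The factorization (2) shows that any departure from the controller $\mathcal G$ is orthogonal to $\mathcal GZ$, up to a martingale and an end term. The details are in the Appendix. □

The filter in (4) matters. With holding cost $\gamma R_k^2$, constant effort and $R_k=\lambda Z_k$ lower the ordinary standard deviation by $\lambda+O(\lambda^2)$ at cost $\gamma\lambda^2/(2\theta)$. Lowering $\hat u$ by $\lambda$ costs $P\lambda^2/(2\theta)$ in the long run. The ratio $P/\gamma$ always exceeds one and is unbounded as storage becomes cheap.

## IV. First Best Contract

A *menu* $\mathcal M$ is a compact set of triples $(c,v,d)$, consisting of a cap $c\ge0$ on the mean, a cap $v\ge0$ on $\hat u$, and a fee $d$. Lemma 2 suggests that the right to be paid for output within these caps is worth
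$$W_\theta(c,v)=\frac\theta2-\frac{(\theta-c)_+^2+P(s_\theta-v)_+^2}{2\theta}$$
to type $\theta$. Let $U_{\mathcal M}(\theta)=\max_{\mathcal M}[W_\theta(c,v)-d]$, and let $d_{\mathcal M}(\theta)$ be the largest fee among the maximizers. The menu is *admissible* if $U_{\mathcal M}\ge0$ on $\Theta$.

The **filtered variance contract** for $\mathcal M$ pays nothing if the agent ever rejects. Otherwise it pays $Kw(\bar X,\hat u)$, where
$$w(a,u)=\Big(\max_{(c,v,d)\in\mathcal M}\Big[\min(a,c)-L(u-v)_+-\frac d{1+\epsilon}\Big]\Big)_+,\tag{7}$$
$L=\max_\Theta Ps_\theta/\theta$ and $\epsilon=K^{-1/4}$. The contract uses no reports and never charges the agent. The small discount on fees is a known device for making a menu robust to errors [17].

**Lemma 3:** If $\mathcal M$ is admissible, the contract (7) has optimal responses with $\Pi(\theta)\ge d_{\mathcal M}(\theta)-CK^{-1/4}$ for all $\theta$, where $C$ may depend on $\mathcal M$.

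*Proof:* See the Appendix. □

**Theorem 1:**

(a) Let $\Theta$ be finite, with every type having positive probability. If
$$P\,(s_\theta-s_{\theta'})^2\ge\theta'(\theta-\theta')\quad\text{for all }\theta'<\theta\text{ in }\Theta,\tag{8}$$
then $V_K\to\mathbb E(\theta)/2$. Otherwise $\limsup_KV_K<\mathbb E(\theta)/2$.

(b) Let $\Theta$ be an interval. Suppose a sequence of contracts is asymptotically efficient, in the sense that $U(\theta)+\Pi(\theta)\to\theta/2$ for every $\theta$ as $K\to\infty$. Then $\limsup_K\Pi(\theta)\le\underline\theta/2$ for every $\theta$.

*Proof:* The gain from imitating a lower type is linear in the difference of types, while the cost is quadratic in the difference of noise levels. The details are in the Appendix. □

For the numerical example of [1], with $\Theta=\{1,2\}$, $Q(\theta)=\theta$ and $\sigma=1$, the first best survives the holding cost $\gamma R_k^2$ exactly when $\gamma\ge1/2$. In part (b), $\underline\theta/2$ is what the principal earns by offering $x-\underline\theta/2$ in every period and learning nothing. With an interval of types, she can therefore profit from the data only by giving up efficiency.

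## V. Optimal Dynamic Contract

In this section $Q(\theta)=\theta$, which is the case analyzed in [1, Section IV]. Define
$$\kappa=P\sigma^2,\qquad b^*=\sqrt{\frac\kappa{1+\kappa}}.$$
Consider menus in which $v=\sigma c$. We write their entries as pairs $(c,d)$, so that
$$W_\theta(c)=\frac\theta2-\frac{(1+\kappa)(\theta-c)_+^2}{2\theta}.$$
Let $V$ be the supremum of $\mathbb E\,d_{\mathcal M}(\theta)$ over admissible menus of pairs. This is a static screening problem in one variable.

**Theorem 2:** If $Q(\theta)=\theta$, then for every prior on $\Theta$,
$$V_K\le V+\frac{2\bar\theta\mu}K\quad\text{for all }K,\qquad\text{and}\qquad\lim_{K\to\infty}V_K=V.$$
In particular, filtered variance contracts are asymptotically optimal among all contracts.

*Proof:* In (5), the type interacts with $(m,u)$ only through $m^2+Pu^2$. This lets us replace any contract by a menu of pairs that earns nearly as much from each type. The details are in the Appendix. □

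The static problem has an explicit solution under a standard condition on the prior.

**Theorem 3:** Let $Q(\theta)=\theta$. Suppose the prior has a continuous positive density $f$ on $[\underline\theta,\bar\theta]$, let $T(\theta)=\int_\theta^{\bar\theta}f$, and suppose $\theta f(\theta)/T(\theta)$ is nondecreasing. Put
$$b(\theta)=\max\Big\{b^*,\ \frac{\theta f(\theta)}{\theta f(\theta)+T(\theta)}\Big\}.$$
Then
$$\lim_{K\to\infty}V_K=\mathbb E\Big[\frac\theta2\Big(b(\theta)+\kappa\,\frac{(1-b(\theta))^2}{b(\theta)}\Big)\Big].\tag{9}$$
There is an optimal menu in which type $\theta$ takes the cap $\theta b(\theta)$ and obtains the rent
$$\frac{1+\kappa}2\int_{\underline\theta}^\theta\big(b(\tau)^2-b^{*2}\big)\,d\tau.\tag{10}$$

*Proof:* We use a multiplier for the participation constraints, as in [13]. The details are in the Appendix. □

By Lemma 2(a), the cap $\theta b(\theta)$ corresponds to the deliveries
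$$X_k=b(\theta)\,(\theta+\theta N_k).$$
Each type thus delivers a fixed fraction of his first best output, noise included. Every type except the highest uses his reserve. As in [3], the principal induces manipulation on purpose, because a smoother record is more expensive for noisier types to copy. The mean effort is the classical second best effort [18], raised where necessary to the floor $b^*\theta$. Types at the floor receive no rent.

For example, let $\theta$ be uniform on $[1,2]$, with $\sigma=1$ and $\gamma=1/2$. The first best is $0.75$, efficient contracts earn at most $0.5$, and the optimum (9) is about $0.655$.

We finally ask what the principal can secure without knowing the prior.

**Theorem 4:** If $Q(\theta)=\theta$, the infimum of $V/(\mathbb E(\theta)/2)$ over all compact $\Theta\subset(0,\infty)$ and all priors is
$$\rho(\kappa)=\begin{cases}(1+\kappa)/2,&\kappa\le1/3,\\[2pt]2\big(\sqrt{\kappa(1+\kappa)}-\kappa\big),&\kappa\ge1/3.\end{cases}$$
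Moreover, with $b_0=\max(b^*,1/2)$, the linear fee $d=(1+\kappa)(1-b_0)c$ collects $\rho(\kappa)\theta/2$ from every type.

*Proof:* The worst priors have density proportional to $\theta^{-2}$ on a long interval. The details are in the Appendix. □

As storage becomes expensive, $\rho(\kappa)=1-1/(4\kappa)+O(\kappa^{-2})$. The full extraction of [1] is recovered in this limit, uniformly over priors.

## VI. Concluding Remarks

An agent with a reserve can reproduce the record of another type over any horizon, at a bounded cost per period. The value of the data is then limited by the cost of smoothing, however long the record is. For noise proportional to the type, we found this value exactly, together with a statistic that attains it.

Our upper bounds rely on the imitator being free to adjust his effort in both directions. They do not cover a principal who can hold the agent at a known hard limit of effort or storage. Storage costs that do not scale with the type, and the exact value for a general $Q$, also remain open.

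## References

[1] P. Venkitasubramaniam and V. Gupta, "Data-driven contract design," in *American Control Conference*, 2019.

[2] M. H. Riordan and D. E. M. Sappington, "Optimal contracts with public ex post information," *Journal of Economic Theory*, vol. 45, 1988.

[3] G. Maggi and A. Rodríguez-Clare, "Costly distortion of information in agency problems," *The RAND Journal of Economics*, vol. 26, no. 4, pp. 675–689, 1995.

[4] J. M. Lacker and J. A. Weinberg, "Optimal contracts under costly state falsification," *Journal of Political Economy*, vol. 97, 1989.

[5] D. Fudenberg and J. Tirole, "A theory of income and dividend smoothing based on incumbency rents," *Journal of Political Economy*, vol. 103, 1995.

[6] A. Edmans, X. Gabaix, T. Sadzik, and Y. Sannikov, "Dynamic CEO compensation," *Journal of Finance*, vol. 67, 2012.

[7] H. L. Cole and N. R. Kocherlakota, "Efficient allocations with hidden income and hidden storage," *Review of Economic Studies*, vol. 68, 2001.

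[8] S. Li, A. Khisti, and A. Mahajan, "Information-theoretic privacy for smart metering systems with a rechargeable battery," arXiv:1510.07170.

[9] Z. Li, T. J. Oechtering, and D. Gündüz, "Privacy against a hypothesis testing adversary," arXiv:1807.01916.

[10] M. A. Dahleh, T. Horel, and M. U. B. Niazi, "Mitigating information asymmetry in two-stage contracts with non-myopic agents," arXiv:2406.12648.

[11] J. Jeong, P.-Y. Su, S. S. Sastry, and A. Aswani, "Moral hazard in LTI dynamics: A hypothesis testing approach," arXiv:2605.00158.

[12] T. R. Lewis and D. E. M. Sappington, "Countervailing incentives in agency problems," *Journal of Economic Theory*, vol. 49, 1989.

[13] B. Jullien, "Participation constraints in adverse selection models," *Journal of Economic Theory*, vol. 93, 2000.

[14] C. C. Holt, F. Modigliani, J. F. Muth, and H. A. Simon, *Planning Production, Inventories, and Work Force*. Prentice-Hall, 1960.

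[15] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. University of California Press, 1958.

[16] P. Eső and B. Szentes, "Dynamic contracting: An irrelevance theorem," *Theoretical Economics*, vol. 12, 2017.

[17] K. Madarász and A. Prat, "Sellers with misspecified models," *Review of Economic Studies*, vol. 84, 2017.

[18] J.-J. Laffont and D. Martimort, *The Theory of Incentives: The Principal-Agent Model*. Princeton University Press, 2002.

## Appendix

### Proof of Lemma 1

Let $(I,A,R)$ be the response of type $\theta'$. Put $y=(A,qR)$, $\tilde Z_k=I_kZ_k$ and $g=\mathcal G\tilde Z$. The $\tilde Z_k$ are martingale differences with variance at most one. Hence $\mathbb Eg=0$ and, by (3), $\mathbb E|g|^2\le P$. Define
$$\lambda=\frac{\mathbb E\langle y,g\rangle}P,\qquad u(\theta')=s_{\theta'}-\lambda,\qquad m(\theta')^2=\mathbb E|y|^2-P\lambda^2.$$
For every real $\delta$,
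$$\mathbb E|y+\delta g|^2\le m(\theta')^2+P(\lambda+\delta)^2,\tag{11}$$
with equality at $\delta=0$. Taking $\delta=-\lambda$ shows that the expression defining $m(\theta')^2$ is nonnegative.

Now take $\delta=s_\theta-s_{\theta'}$. Type $\theta$ can simulate the response of $\theta'$, send its messages and make its acceptance decisions, while using the effort $A+\delta\alpha\tilde Z$ and the reserve $R+\delta r\tilde Z$. This is feasible because $\alpha_0=0$. Since $\Delta r=1+\alpha$, he delivers
$$A+\delta\alpha\tilde Z+s_\theta\tilde Z-\Delta R-\delta(1+\alpha)\tilde Z=A+s_{\theta'}\tilde Z-\Delta R.$$
This is the delivery of $\theta'$ on every sample path, so his expected payment is $t(\theta')$. His cost is $\mathbb E|y+\delta g|^2/(2\theta)$, and $\lambda+\delta=s_\theta-u(\theta')$. Thus (11) gives (5).

By (1), $\mathbb E\bar X=K^{-1}\mathbb E(\sum_kA_k-R_K)=\mathbb E\langle e,y\rangle$, where
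$$e=\big(\mathbf 1,\ (-(1/q)_{K-k})_{k=1}^K\big).$$
This vector is deterministic and $|e|\le\beta_K$. Using $\mathbb Eg=0$, the Cauchy–Schwarz inequality and (11),
$$\mathbb E\bar X=\mathbb E\langle e,y-\lambda g\rangle\le\beta_Km(\theta').$$
This proves (6). □

### Proof of Lemma 2

Write $s=s_\theta$, $g=\mathcal GZ$ and $e_0=(\mathbf 1,0)$, and let $\bar Z$ be the sample mean of $Z$. The filters $q,1/q,F,r,\alpha$ have exponentially decaying coefficients, so their operator norms are bounded uniformly in $K$. Each of the variables
$$|g|^2-P,\qquad\bar Z,\qquad\langle g,e_0\rangle,\qquad\langle g,\mathcal G\mathbf 1\rangle\tag{12}$$
has $L^2$ norm at most $CK^{-1/2}$. Indeed, the last three are linear forms in $Z$ whose coefficient vectors have Euclidean norm $O(K^{-1/2})$. For the first, (3) gives $\mathbb E|g|^2=P-O(1/K)$. Also $K|g|^2=Z^\top SZ$ for a symmetric matrix $S$ of bounded norm, and the fourth moment assumption gives $\operatorname{Var}(Z^\top SZ)\le C\sum_{i,j}S_{ij}^2\le CK$. We will also use
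$$\big|\sqrt P\,|g|-P\big|\le\big||g|^2-P\big|.\tag{13}$$

(a) Take $A=a\mathbf 1+(s-u)\alpha Z$ and $R=(s-u)rZ$. Then $X=a\mathbf 1+uZ$ and $y=ae_0+(s-u)g$, which gives the bound on $J$. Further, $\bar X-a=u\bar Z$ and $\hat u=u|g-\bar Z\mathcal G\mathbf 1|/\sqrt P$. The second claim follows from (12) and (13).

(b) Call a random variable *small* if its expected absolute value is at most $C(1+J)K^{-1/2}$. Boundedness of the filters and (1) give
$$\mathbb E\sum_k(A_k^2+R_k^2)\le CKJ,\qquad\mathbb E\bar X^2\le C(1+J).$$

Let $D=sZ-X=\Delta R-A$, and define
$$R'=R-rD=rA-\alpha R.$$
Since $\alpha_0=0$, the variable $R'_k$ is determined before $Z_k$ is drawn. Moreover $\mathbb E\sum_kR_k'^2\le CKJ$. From $A-\alpha D=A+D-\Delta rD=\Delta R'$ we obtain
$$y-\mathcal GD=(\Delta R',\;qR').$$

Take $n\ge1$, so that $\Delta$, $q$ and $F$ have degree at most $n$. For a polynomial $f$ of degree at most $n$, the $K\times K$ matrix $f^\top f$ agrees with the Toeplitz matrix of the symbol $|f|^2$ outside its last $n\times n$ block. Hence (2) gives
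$$\Delta^\top\Delta+q^\top q=(1+P)F^\top F+B,$$
where $B$ has at most $n^2$ nonzero entries, all bounded. With $G=rZ$ we have $g=(\Delta G-Z,\,qG)$ and $FG=Z$. Therefore
$$K\langle g,\,y-\mathcal GD\rangle=Z^\top\big((1+P)F-\Delta\big)R'+G^\top BR'.$$
The first term is a sum of martingale differences and has $L^2$ norm at most $C\sqrt{KJ}$. The second has $L^1$ norm at most $C\sqrt{KJ}$, since $\mathbb EG_i^2\le C$ and $\mathbb ER_j'^2\le CKJ$. Thus $\langle g,y-\mathcal GD\rangle$ is small.

Next, $\mathcal GD=sg-\mathcal G(X-\bar X\mathbf 1)-\bar X\mathcal G\mathbf 1$. By Cauchy–Schwarz,
$$\langle g,\mathcal GD\rangle\ge s|g|^2-\sqrt P\,|g|\,\hat u-\bar X\langle g,\mathcal G\mathbf 1\rangle.$$
Multiply by $\ell=(s-\hat u)_+$, which satisfies $\ell\le s$ and $\ell\hat u\le s^2$. Using (12) and (13), we find that
$$\ell\langle g,y\rangle\ge P\ell^2-(\text{a small variable}).$$
By (1), $\langle e_0,y\rangle=\bar X-s\bar Z+R_K/K$, so $\bar X\langle e_0,y\rangle-\bar X^2$ is small. By (12), $|\bar Xe_0+\ell g|^2-\bar X^2-P\ell^2$ is also small. Substitute these three estimates in
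$$|y|^2\ge2\langle y,\bar Xe_0+\ell g\rangle-|\bar Xe_0+\ell g|^2$$
and take expectations. □

### Proof of Lemma 3

Since $w\ge0$, rejecting is never better than accepting and setting $A_k=R_k=0$ from then on. We may therefore consider only strategies that always accept. The payment is bounded and continuous. The cost in period $k$ is continuous and coercive in $(A_k,R_k)$, because $q_0\ne0$. Backward induction thus yields optimal responses that are measurable in $\theta$. They have $J\le C$, because $w$ is bounded and $U(\theta)\ge0$.

Put $h(a,u)=[a^2+P(s_\theta-u)_+^2]/(2\theta)$. On $u\ge0$, this function is nonincreasing and $L$-Lipschitz in $u$. Hence
$$\min(a,c)-L(u-v)_+-h(a,u)\le W_\theta(c,v),\tag{14}$$
with equality at $a=\min(c,\theta)$ and $u=\min(v,s_\theta)$. Apply Lemma 2(a) with these values, for a maximizing entry with fee $d_{\mathcal M}(\theta)$. Since $w$ is Lipschitz,
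$$U(\theta)\ge U_{\mathcal M}(\theta)+\frac{\epsilon\,d_{\mathcal M}(\theta)}{1+\epsilon}-CK^{-1/2}.\tag{15}$$

We claim that for all $a\in\mathbb R$ and $u\ge0$,
$$w-h\le U_{\mathcal M}(\theta)+\epsilon(a-w)+\theta\epsilon^2/2.$$
If $w>0$, let $(c,v,d)$ attain the maximum in (7). Then (14) gives $w-h\le U_{\mathcal M}(\theta)+\epsilon d/(1+\epsilon)$, and $d/(1+\epsilon)\le a-w$. If $w=0$, use $U_{\mathcal M}\ge0$ and $-a^2/(2\theta)\le\epsilon a+\theta\epsilon^2/2$.

Evaluate the claim at $(\bar X,\hat u)$ under the optimal response. By Lemma 2(b) and $\epsilon^2=K^{-1/2}$,
$$U(\theta)\le U_{\mathcal M}(\theta)+\epsilon\,\Pi(\theta)+CK^{-1/2}.$$
Comparing with (15) and dividing by $\epsilon$ proves the lemma. □

### Proof of Theorem 1

The equality case of (5), together with (6), gives
$$U(\theta)+\Pi(\theta)\le\frac{\beta_K^2\theta}2-\frac{(m(\theta)-\beta_K\theta)^2+P(s_\theta-u(\theta))^2}{2\theta}.\tag{16}$$
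In particular, $\limsup V_K\le\mathbb E(\theta)/2$. Along any asymptotically efficient sequence, (16) forces $m(\theta)\to\theta$ and $u(\theta)\to s_\theta$. It follows that $t(\theta)-U(\theta)\to\theta/2$. Then (5) gives, for $\theta'<\theta$,
$$\liminf\,[U(\theta)-U(\theta')]\ge\frac{\theta'(\theta-\theta')-P(s_\theta-s_{\theta'})^2}{2\theta}.\tag{17}$$

(a) Suppose $\limsup V_K=\mathbb E(\theta)/2$. By (16) and $U\ge0$, there are contracts along a subsequence with $\Pi(\theta)\to\theta/2$ and $U(\theta)\to0$ for every type. Then (17) implies (8).

Conversely, assume (8) and take $\mathcal M=\{(\theta,s_\theta,\theta/2):\theta\in\Theta\}$. Type $\theta$ obtains zero from his own entry and a negative amount from every higher entry. From the entry of $\theta'<\theta$ he obtains the right side of (17), which is nonpositive. So $\mathcal M$ is admissible with $d_{\mathcal M}(\theta)=\theta/2$, and Lemma 3 applies.

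(b) Sum (17) over a partition $\underline\theta=\theta_0<\dots<\theta_j=\theta$ and use $U(\underline\theta)\ge0$. As the mesh tends to zero,
$$\sum_i\frac{\theta_{i-1}(\theta_i-\theta_{i-1})}{2\theta_i}\to\frac{\theta-\underline\theta}2,\qquad\sum_i(s_{\theta_i}-s_{\theta_{i-1}})^2\to0.$$
The second limit holds because $s$ is continuous and monotone. Hence $\liminf U(\theta)\ge(\theta-\underline\theta)/2$, and efficiency gives the claim. □

### Proof of Theorem 2

Lemma 3 gives $\liminf V_K\ge V$, so it remains to prove the upper bound. Differentiation gives
$$\partial_cW_\theta(c)=(1+\kappa)(1-c/\theta)_+,\tag{18}$$
$$\partial_\theta W_\theta(c)=\frac{1+\kappa}2\big[\min(c/\theta,1)^2-b^{*2}\big].\tag{19}$$
The derivative (18) is nonnegative and nondecreasing in $\theta$. By (19), $W_\theta(c)$ is concave in $\theta$, and for $c>0$ its unique maximum is at $\theta=c/b^*$. Evaluating there, and noting that $W_\theta(0)<0$, we get
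$$W_\theta(c)\le\frac c{1+b^*},\quad\text{with equality exactly when }c=b^*\theta.\tag{20}$$

*Step 1: reduction to one variable.* Fix a contract and optimal responses. With $m,u$ from Lemma 1, define $x(\theta)\ge0$ and $\pi(\theta)$ by
$$(1+\kappa)x^2=m^2+Pu^2,\qquad\pi=(1+\kappa)x-P\sigma u-t.$$
Let $\widetilde W_\theta(x)=\theta/2-(1+\kappa)(\theta-x)^2/(2\theta)$. Since $s_\theta=\sigma\theta$, expanding the squares shows that the right side of (5) equals $\widetilde W_\theta(x(\theta'))-\pi(\theta')$. Therefore
$$\widetilde W_\theta(x(\theta))-\pi(\theta)\ge\max\{0,\ \widetilde W_\theta(x(\theta'))-\pi(\theta')\}.\tag{21}$$

By Cauchy–Schwarz, $m+P\sigma u\le\sqrt{1+\kappa}\sqrt{m^2+Pu^2}=(1+\kappa)x$. Hence (6) gives $\Pi\le\pi+(\beta_K-1)m$. If $\Pi\ge0$, then $\beta_Km\ge t\ge m^2/(2\theta)$, so $m\le2\theta\beta_K$. Since $\beta_K(\beta_K-1)\le\mu/K$, in all cases
$$\Pi(\theta)\le\pi(\theta)_++2\bar\theta\mu/K.$$
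It now suffices to construct an admissible menu with $d_{\mathcal M}\ge\pi_+$.

*Step 2: monotone caps and fees.* Adding the inequalities (21) for two types shows that $x$ is nondecreasing. So is $c(\theta)=\min(x(\theta),\theta)$. The difference $W_\theta(x)-\widetilde W_\theta(x)=(1+\kappa)(x-\theta)_+^2/(2\theta)$ is nonnegative and nondecreasing in $x$. Also $W_\theta(c(\theta))=W_\theta(x(\theta))$ and $W_\theta(c(\theta'))\le W_\theta(x(\theta'))$. Thus (21) implies, for $\theta'\le\theta$,
$$W_\theta(c(\theta))-\pi(\theta)\ge\max\{0,\ W_\theta(c(\theta'))-\pi(\theta')\}.\tag{22}$$

Define $d(\theta)=\sup\{\pi(\tau)_+:\tau\in\Theta,\ \tau\le\theta\}$. This function is nondecreasing and lies in $[0,\theta/2]$. For types $\theta'<\tau\le\theta$, (22) and (18) give
$$\pi(\tau)-\pi(\theta')\le W_\tau(c(\tau))-W_\tau(c(\theta'))\le W_\theta(c(\theta))-W_\theta(c(\theta')).$$
The last expression is nonnegative. Taking the supremum over $\tau$ therefore yields
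$$W_\theta(c(\theta))-d(\theta)\ge W_\theta(c(\theta'))-d(\theta')\qquad(\theta'\le\theta).\tag{23}$$

*Step 3: participation.* Let $\mathcal M_1$ be the closure of $\{(c(\theta),d(\theta)):\theta\in\Theta\}$. Let
$$\mathcal M_0=\{(c,\ c/(1+b^*)):0\le c\le\bar\theta\},\qquad\mathcal M=\mathcal M_0\cup\mathcal M_1.$$
By (20), the best entry of $\mathcal M_0$ for type $\theta$ has cap $b^*\theta$ and gives him zero. So $\mathcal M$ is admissible. All its fees are nonnegative, and it remains to show $d_{\mathcal M}(\theta)\ge\pi(\theta)$.

By (23) and continuity, no entry of $\mathcal M_1$ with fee below $d(\theta)$ gives type $\theta$ more than $W_\theta(c(\theta))-d(\theta)$. If this number is nonnegative, no entry of $\mathcal M_0$ gives him more either. Then $d_{\mathcal M}(\theta)\ge d(\theta)\ge\pi(\theta)$.

If the number is negative, every maximizer has a fee that is at least $d(\theta)$ or equal to $b^*\theta/(1+b^*)$. So we need only show $\pi(\theta)\le b^*\theta/(1+b^*)$. This is clear if $d(\theta)=0$. Otherwise there is a type $\tau\le\theta$ with $\pi(\tau)>W_\theta(c(\theta))\ge\pi(\theta)$. Then
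$$W_\theta(c(\tau))\le W_\theta(c(\theta))<\pi(\tau)\le W_\tau(c(\tau)).$$
By (19), this forces $c(\tau)<b^*\theta$. Finally, (20) gives
$$\pi(\theta)<\pi(\tau)\le\frac{c(\tau)}{1+b^*}<\frac{b^*\theta}{1+b^*}.\qquad\square$$

### Proof of Theorem 3

By Theorem 2, it suffices to compute $V$. Put $\eta=1/b-1$ and
$$\Lambda=T-\eta\theta f=T\cdot\Big(1-\frac{1-b^*}{b^*}\,\frac{\theta f}T\Big)_+,$$
with $\Lambda(\bar\theta)=0$. By the hypothesis on the prior, $\Lambda$ is continuous and nonincreasing, with values in $[0,1]$.

Let $\mathcal M$ be admissible. The function $U_{\mathcal M}$ is nonnegative and, by (19), Lipschitz. Two integrations by parts give
$$\begin{aligned}\mathbb E[U_{\mathcal M}-\eta\theta U_{\mathcal M}']&=U_{\mathcal M}(\underline\theta)+\int U_{\mathcal M}'\Lambda\,d\theta\\&=U_{\mathcal M}(\underline\theta)(1-\Lambda(\underline\theta))+\int U_{\mathcal M}\,d(-\Lambda)\ \ge\ 0.\end{aligned}\tag{24}$$

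At an interior point where $U_{\mathcal M}$ is differentiable, its derivative equals (19) evaluated at the chosen cap $c$. With $\zeta=\min(c/\theta,1)$, this gives
$$d_{\mathcal M}+U_{\mathcal M}-\eta\theta U_{\mathcal M}'=\frac\theta2\Big[1+\kappa\eta-(1+\kappa)\big((1-\zeta)^2+\eta\zeta^2\big)\Big].\tag{25}$$
The right side is maximized at $\zeta=1/(1+\eta)=b$, where it equals the integrand of (9). Together with (24), this proves that $V$ is at most the right side of (9).

For the reverse inequality, let $U_0$ be the function (10), and offer the pairs
$$\big(\tau b(\tau),\ W_\tau(\tau b(\tau))-U_0(\tau)\big),\qquad\tau\in\Theta.$$
Since $b\ge b^*$ and $b$ is nondecreasing, $U_0$ is nonnegative and convex. By (19), the payoff from entry $\tau$ is a concave function of $\theta$ that is tangent to $U_0$ at $\tau$. It therefore lies below $U_0$. Hence $U_{\mathcal M}=U_0$, and each type's own entry is a maximizer.

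We have $U_0(\underline\theta)=0$. Also $U_0'\Lambda=0$, because $\Lambda>0$ implies $b=b^*$. Thus (24) is an equality, and (25) with $\zeta=b$ shows that this menu attains (9). □

### Proof of Theorem 4

Offer the pairs $(c,(1+\kappa)(1-b_0)c)$ for $0\le c\le\bar\theta$. By (18), type $\theta$ chooses $c=b_0\theta$. His payoff is $\theta(1+\kappa)(b_0^2-b^{*2})/2\ge0$, and his fee is $\theta(1+\kappa)b_0(1-b_0)$. Since $b^*\ge1/2$ exactly when $\kappa\ge1/3$, this fee equals $\rho(\kappa)\theta/2$. This proves the lower bound for every prior.

For the upper bound, take $f\propto\theta^{-2}$ on $[1,H]$. Then $\theta f/T=1/(1-\theta/H)$ is increasing, so Theorem 3 applies with
$$b(\theta)=\max\Big\{b^*,\ \frac1{2-\theta/H}\Big\}.$$
By (9), the ratio $V/(\mathbb E(\theta)/2)$ is the average of $b+\kappa(1-b)^2/b$ under the density $1/(\theta\log H)$. Under this density, $\theta/H\to0$ in probability as $H\to\infty$. By bounded convergence, the ratio tends to $b_0+\kappa(1-b_0)^2/b_0$. This equals $\rho(\kappa)$ both when $b_0=1/2$ and when $b_0=b^*$. □
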